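\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lag}{\mathcal L}
\newcommand{\qref}{q_{\mathrm{ref}}}
\title{\LARGE\bf
On Prescribed Performance Differentiation of Arbitrary Order with
Measurement Noise and Unknown Signal Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A prescribed performance differentiator of any order $n$ is constructed.
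It has $n+4$ states and uses no bound on the derivatives of the signal.
For locally Lipschitz noise within a fixed fraction of the funnel width
$\rho$, the derivative errors obey explicit bounds that depend neither on
the initial state nor on the noise rate. For constant $\rho$ and a signal
with unknown H\"older exponent $m\le n+1$ and unknown constant $L$, the
error in the derivative of order $i<m$ is
$O(\rho/t^i+L^{i/m}\rho^{1-i/m})$. With $\rho$ proportional to the noise
bound, this is optimal among causal estimators up to a factor that is
large but independent of $L$, $m$, $\rho$, and $t$. A sufficiently narrow
funnel, with correspondingly small noise, yields output-feedback tracking
with prescribed performance for uncertain fully actuated systems of any
order with a positive definite input matrix.
\end{abstract}

\section{Introduction}
Worst-case guarantees for the differentiation of noisy signals usually
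rest on a known bound $L$ for some derivative. The sliding-mode methods in
\cite{levant1998,levant2003} use this bound to obtain exactness and the
optimal order of accuracy. The constructions in
\cite{seeber2023,seeber2026} use it to attain the least error possible for
an exact differentiator. A linear high-gain observer reaches the optimal
order when its gain is matched to both $L$ and the noise level
\cite{vasiljevic2008}. Less is available when $L$ is unknown. The gain
adaptation in \cite{sanfelice2011} gives bounded estimates and bounds on
mean errors, and the barrier adaptation in \cite{obeid2018} gives a
residual set for the first derivative. Window selection rules adapt to
unknown smoothness when the noise level is known
\cite{lepski1990,goldenshluger1997}, and related rules are used for
velocity estimation \cite{janabi2000,pavlov2026}. They compare estimates
over many windows, so their storage grows with the range of time scales
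covered.

Prescribed performance control (PPC) confines an error to a funnel by
means of a barrier \cite{bechlioulis2008}. The idea enters estimation
through the pre-compensator in \cite{berger2018} and the observer in
\cite{trakas2026}. The closest work is that of Gkesoulis, Psillakis,
Karras, Bechlioulis, and Valavanis \cite{gkesoulis2026}. For a noise-free
signal with $|\ddot y|\le L$ and a nonincreasing envelope $\rho_d$, their
Theorem~1 shows that a scalar barrier filter keeps $|y_d-y|<\rho_d$ and,
without using $L$, achieves
\begin{equation}\label{eq:source}
\begin{aligned}
 |\dot y_d(t)-\dot y(t)|\le{}&\sup_{t_0\le s\le t}|\dot\rho_d(s)|\\
 &+2\sqrt{L\rho_d(t_0)+\rho_d(t_0)^2/(t-t_0)^2}.
\end{aligned}
\end{equation}
Their Theorem~2 applies the filter to Euler--Lagrange systems, and higher
derivatives and higher-order plants are left as future work. Noise is
treated there by simulation only. In fact, as shown below, arbitrarily
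small noise can make the error of that filter arbitrarily large. It is
therefore natural to ask whether a single ordinary differential equation,
designed without $L$, can keep a funnel and satisfy a bound like
\eqref{eq:source} for all derivatives up to a given order in the presence
of noise.

This question is answered affirmatively. The contributions are as follows.
\begin{itemize}
\item The estimate \eqref{eq:source} is extended, with different
constants, to every order, to unknown H\"older smoothness, and to locally
Lipschitz noise of arbitrary rate within a fixed fraction of the envelope
(Theorem~\ref{thm:diff}).
\item The output-feedback design of \cite{gkesoulis2026} is extended to
fully actuated plants of any order with noisy measurements. As in that
work, the envelope must be narrower than a plant-dependent threshold
(Theorem~\ref{thm:closedloop}).
\item For a constant envelope matched to the noise bound, the error is
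within a fixed factor of the best achievable by an estimator that knows
the smoothness. No filter that keeps a funnel for all signals and uses
$\dot y_d$ as its derivative estimate has this property
(Theorem~\ref{thm:limits}).
\end{itemize}

Several ingredients are borrowed. The first filter equation is that of
\cite{gkesoulis2026} with a feedforward term and a dead zone, a familiar
protection against noise \cite{cocetti2019}. The binomial gains and the
quadratic form in the proof are those of \cite{gauthier1992}, and the
two-sided dilation inequality used for the varying gain follows
\cite{praly2003}. The new elements are a pair of alternating timers that
select the gain and the analysis that makes the bounds independent of the
initial state.

\noindent\textit{Notation.}
Write $a_+=\max\{a,0\}$. Relations involving derivatives of locally
Lipschitz functions hold almost everywhere. Let $m>1$ and
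$k=\lceil m\rceil-1$. A signal $y$ has \emph{smoothness $(m,L)$} on an
interval if it is $C^k$ there and
$|y^{(k)}(s)-y^{(k)}(s')|\le L|s-s'|^{m-k}$. For integer $m$ this
amounts to $|y^{(m)}|\le L$.

\section{Prescribed performance differentiation of arbitrary order}
\label{sec:diff}
The measurement is $y_m=y+w$, where $y$ is the signal and $w$ is the
noise. Fix an order $n\ge1$, a gain $k_d>0$, a fraction $\kappa\in(0,1)$,
and a locally Lipschitz envelope $\rho:[0,\infty)\to(0,\infty)$. Let
$T:(-1,1)\to\R$ be locally Lipschitz and nondecreasing, with $T=0$ on
$[-\kappa,\kappa]$ and $T(s)\to\pm\infty$ as $s\to\pm1$. One choice is
$T(s)=\sgn(s)\atanh[(|s|-\kappa)_+/(1-\kappa)]$.

The signal estimate is $y_d$, and $x_i$ estimates $y^{(i)}$. With
$\eta:=(y_d-y_m)/\rho$, the injection $\nu:=-k_dT(\eta)$, and
$x_{n+1}:=0$, they evolve by
\begin{equation}\label{eq:filter}
\begin{aligned}
 \dot y_d&=x_1+\nu,\\
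 \dot x_i&=x_{i+1}+\binom ni\frac{\nu}{h^i},\qquad i=1,\ldots,n.
\end{aligned}
\end{equation}
The time scale $h$ is generated by a phase $\theta$ and two timers
$\tau_0,\tau_1$. Let $\chi$ be the $4$-periodic function that equals
$\pi\sin(\pi\theta)$ on $[0,1]$ and zero on $[1,4]$. Set
\begin{equation}\label{eq:timers}
\begin{aligned}
 \dot\theta&=\frac{|\nu|}{M\rho},\qquad h=c\max\{\tau_0,\tau_1\},\\
 \dot\tau_j&=1-\bigl(\chi(\theta+2j)\,\dot\theta\,\tau_j\bigr)^2,
 \qquad j=0,1,
\end{aligned}
\end{equation}
with $c=1/(8n)$ and $M=600n^3$. An initial state is \emph{admissible} if
$|\eta(0)|<1$ and $\tau_0(0),\tau_1(0)>0$.

The phase records how far the barrier has moved $y_d$, in units of
$M\rho$. As the phase advances, the timers are discharged in turn. A short
push reaches at most one of them, however fast it is. A long push
discharges both, whatever their previous values.

Define $z_i:=x_i-y^{(i)}$ and
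\begin{equation}\label{eq:constants}
 \Lambda:=8\cdot10^4n^5,\qquad C_i:=35n^{3/2}\binom ni\Lambda^i.
\end{equation}

\begin{theorem}\label{thm:diff}
Let $y_m$ be locally Lipschitz on $[0,\infty)$, let the initial state be
admissible, and let $0\le t_0<t$.

(a) System \eqref{eq:filter}--\eqref{eq:timers} has a unique global
solution, and $|y_d-y_m|<\rho$ on $[0,\infty)$.

(b) Suppose $\bar\rho:=\max_{[t_0,t]}\rho\le2\min_{[t_0,t]}\rho$. If a
polynomial $p$ of degree at most $n$ satisfies $|y_m-p|\le\kappa\rho$ on
$[t_0,t]$, then
\begin{equation}\label{eq:window}
 |x_i(t)-p^{(i)}(t)|\le\frac{C_i\bar\rho}{(t-t_0)^i},
 \qquad i=1,\ldots,n.
\end{equation}

(c) Suppose that on $[t_0,t]$ the signal has smoothness $(m,L)$ with
$1<m\le n+1$, that $|\dot\rho|\le\ell\rho$, and that $|w|\le\kappa_0\rho$
with $0\le\kappa_0<\kappa$. Then, for $1\le i<m$,
\begin{equation}\label{eq:performance}
\begin{gathered}
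 |z_i(t)|\le2C_i\,\rho(t)\,\Omega^i,\\
 \Omega:=\max\Bigl\{\frac1{t-t_0},\ 2\ell,\
 \Bigl(\frac{2L}{(\kappa-\kappa_0)\rho(t)}\Bigr)^{1/m}\Bigr\}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
On the set $|\eta|<1$, $\tau_0,\tau_1>0$, the right-hand side is
continuous in time and locally Lipschitz in the state. Let $[0,t_{\max})$
be the interval of the unique maximal solution. Part (b) is proved first
for $t<t_{\max}$, and (a) and (c) are then deduced from it.

\textit{Timer estimates.}
The phase is nondecreasing and $\dot h\le c$. For $0\le a<b<t_{\max}$,
\begin{align}
 \theta(b)-\theta(a)\le1&\ \Longrightarrow\ h(b)>c(b-a),
 \label{eq:slow}\\
 \theta(b)-\theta(a)\ge4&\ \Longrightarrow\ h(b)\le c(b-a).
 \label{eq:fast}
\end{align}
Indeed, a phase interval of length at most one cannot meet both
$(0,1)+4\mathbb Z$ and $(2,3)+4\mathbb Z$. One timer therefore has
$\dot\tau_j=1$ throughout $[a,b]$, which gives \eqref{eq:slow}.

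For \eqref{eq:fast}, suppose $\tau_j(b)>b-a$ for some $j$. Since
$\dot\tau_j\le1$, the ratio $G(s)=(s-a)/\tau_j(s)$ lies in $(0,1)$ on
$(a,b]$. With $v=\chi(\theta+2j)\dot\theta$,
\begin{equation*}
 \dot G=\frac{G(1-G)}{s-a}+(s-a)v^2\ge2v\sqrt{G(1-G)}.
\end{equation*}
Thus $\frac d{ds}\arcsin\sqrt G\ge v$, and $\int_a^bv\,ds<\pi/2$. A phase
advance of at least four gives $\int_a^bv\,ds\ge\int_0^4\chi=2$, a
contradiction.

\textit{Bound on the injection.}
Fix $t_0,t,p$ as in (b). Dividing $y_m,y_d,x_i,p,\rho,k_d$ by $\bar\rho$
leaves $\eta,\theta,\tau_j$ unchanged, so assume $1/2\le\rho\le1$ on
$[t_0,t]$. Put $e_0=y_d-p$, $e_i=x_i-p^{(i)}$, and $e_{n+1}=0$. Then
$|e_0|<2$ and
\begin{equation}\label{eq:error}
 \dot e_0=e_1+\nu,\qquad \dot e_i=e_{i+1}+\binom nih^{-i}\nu.
\end{equation}
If $\nu\ne0$, then $|y_d-y_m|>\kappa\rho\ge|y_m-p|$. In that case $e_0$ is
nonzero and has the sign of $\eta$, which is opposite to that of $\nu$.
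Hence $\frac d{ds}|e_0|\le|e_1|-|\nu|$, and for $[a,b]\subseteq[t_0,t]$,
\begin{equation}\label{eq:injection}
 \int_a^b|\nu|\,ds\le2+\int_a^b|e_1|\,ds.
\end{equation}

\textit{A polynomial norm.}
Give the polynomials in $\sigma$ of degree less than $n$ the inner product
$\ip fg=\int_0^\infty e^{-\sigma}fg\,d\sigma$, with norm $\norm\cdot$.
A prime denotes $d/d\sigma$. Let $b_i=(-\sigma)^{i-1}/(i-1)!$ for
$1\le i\le n$. The Laguerre polynomials $\Lag_k=\sum_i\binom k{i-1}b_i$,
$0\le k<n$, form an orthonormal basis, and \cite[Sec.~5.1]{szego1975}
\begin{equation*}
\begin{gathered}
 \Lag_k(0)=1,\qquad -\Lag_k'=\textstyle\sum_{j<k}\Lag_j,\\
 \sigma\Lag_k=(2k+1)\Lag_k-(k+1)\Lag_{k+1}-k\Lag_{k-1}.
\end{gathered}
\end{equation*}
Put $R=\sum_{k<n}\Lag_k=\sum_i\binom nib_i$. Then $\ip Rf=f(0)$ and
$\norm R^2=R(0)=n$. For $f=\sum_if_ib_i$, expansion in the $\Lag_k$ gives
\begin{equation}\label{eq:coeff}
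 |f_1|\le\sqrt n\norm f,\qquad |f_i|\le\binom ni\norm f.
\end{equation}
Define $Af=-f'-f(0)R$ and $Df=(\sigma f)'$. Integration by parts yields
$2\ip f{Af}=-\norm f^2-f(0)^2$ and
$2\ip f{Df}=\int_0^\infty e^{-\sigma}(1+\sigma)f^2\,d\sigma$. By the
recurrence, the symmetric matrix with entries
$\int_0^\infty e^{-\sigma}\sigma\Lag_j\Lag_k\,d\sigma$, $j,k<n$, has
absolute row sums at most $4n-2$. Therefore
\begin{equation}\label{eq:forms}
\begin{gathered}
 \ip f{Af}\le-\tfrac12\norm f^2,\\
 \tfrac12\norm f^2\le\ip f{Df}\le2n\norm f^2.
\end{gathered}
\end{equation}
Moreover $AR=-\sum_{k<n}(k+1)\Lag_k$, and $Db_i=ib_i$ gives
$DR=n\Lag_{n-1}$. For $0<\varrho\le1$ let
$R_\varrho(\sigma)=\varrho R(\varrho\sigma)=\sum_i\binom ni\varrho^ib_i$.
A change of variable shows $\norm{R_\varrho}^2\le\varrho n$, while
$\ip R{R_\varrho}=\varrho n$. Thus
\begin{equation}\label{eq:norms}
 \norm{AR}\le n^{3/2},\quad\norm{DR}=n,\quad
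 \norm{R_\varrho-R}\le\sqrt n.
\end{equation}

\textit{Scaled error.}
The error is measured on a time scale that starts from zero, which removes
the state at $t_0$ from the estimate. For $s\in(t_0,t]$ set
\begin{equation*}
 \lambda(s)=\min\{h(s),c(s-t_0)\},\qquad
 \gamma(s)=\frac{\lambda(s)}{c(s-t_0)}.
\end{equation*}
Then $\dot\lambda\le c$ and $0<\gamma\le1$. The function $h(s)-c(s-t_0)$
is nonincreasing and positive at $t_0$. Let $s_*$ be its first zero in
$[t_0,t]$, or $s_*=t$ if it has none. Thus $\gamma=1$ on $(t_0,s_*]$ and
$\lambda=h$ on $(s_*,t]$. By \eqref{eq:fast},
$\theta(s_*)-\theta(t_0)\le4$, so
\begin{equation}\label{eq:mass}
 \int_{t_0}^{s_*}|\nu|\,ds\le4M.
\end{equation}
Let $\zeta=\sum_{i=1}^n\lambda^ie_ib_i$ and $\phi=\zeta-e_0R$. Since
$-b_{i+1}'=b_i$, equation \eqref{eq:error} gives
\begin{equation}\label{eq:phi}
 \dot\phi=\lambda^{-1}(A+\dot\lambda D)\zeta+\nu(R_{\lambda/h}-R).
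\end{equation}
The last term vanishes for $s>s_*$. Put $E=(\norm\phi-9n^{3/2})_+$. As
$s\downarrow t_0$, $\zeta\to0$ and $\norm{e_0R}\le2\sqrt n$, so $E=0$ near
$t_0$.

Where $E>0$, let $\beta=\ip\phi{D\zeta}/\norm\phi$. Substituting
$\zeta=\phi+e_0R$ and using \eqref{eq:forms} and \eqref{eq:norms} gives
\begin{equation*}
\begin{gathered}
 \beta\ge\tfrac12\norm\phi-2n\ge\tfrac12E,\qquad
 c\beta\le\tfrac14\norm\phi+\tfrac14,\\
 \ip\phi{A\zeta}/\norm\phi\le-\tfrac12\norm\phi+2n^{3/2}\le-c\beta,
\end{gathered}
\end{equation*}
where the last step uses $\norm\phi\ge9n^{3/2}$. Since
$c-\dot\lambda\ge0$, equation \eqref{eq:phi} implies
\begin{equation}\label{eq:excess}
 \dot E\le-\frac{c-\dot\lambda}{2\lambda}E
 +\sqrt n\,|\nu|\,\mathbf 1_{\{s\le s_*\}}.
\end{equation}
This also holds almost everywhere on $\{E=0\}$. By \eqref{eq:mass},
$E\le4\sqrt nM$ up to $s_*$. Furthermore,
\begin{equation*}
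 \frac{\dot\gamma}\gamma=\frac{\dot\lambda}\lambda-\frac1{s-t_0}
 \ge-\frac{c-\dot\lambda}\lambda,
\end{equation*}
so \eqref{eq:excess} shows that $E/\sqrt\gamma$ is nonincreasing after
$s_*$. Hence $E\le4\sqrt nM\sqrt\gamma$ on $(t_0,t]$, and
\begin{equation}\label{eq:zeta}
 \norm\zeta\le11n^{3/2}+4\sqrt nM\sqrt\gamma.
\end{equation}
Set $\gamma_0=10^{-4}n^{-4}$, so that $c\gamma_0=1/\Lambda$ and
$4\sqrt nM\sqrt{\gamma_0}=24n^{3/2}$. For $i\ge1$, the right-hand side of
\eqref{eq:zeta} divided by $\gamma^i$ decreases in $\gamma$. Consequently
\begin{equation}\label{eq:conditional}
 \gamma(s)\ge\gamma_0\ \Longrightarrow\
 \frac{\norm{\zeta}}{\lambda^i}\le\frac{35n^{3/2}\Lambda^i}{(s-t_0)^i}.
\end{equation}

\textit{Lower bound on the time scale.}
Suppose $\gamma$ reaches $\gamma_0$, and let $s_1$ be the first such time.
Put $s_0=s_1-\gamma_0(s_1-t_0)$. Then $h(s_1)=\lambda(s_1)=c(s_1-s_0)$, so
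\eqref{eq:slow} forces $\theta(s_1)-\theta(s_0)>1$. Since $\rho\ge1/2$,
\begin{equation*}
 \int_{s_0}^{s_1}|\nu|\,ds>M/2=300n^3.
\end{equation*}
On $[s_0,s_1]$, however, $\gamma\ge\gamma_0$ and
$s-t_0\ge(1-\gamma_0)(s_1-t_0)$. Also
$|e_1|\le\sqrt n\norm\zeta/\lambda$ by \eqref{eq:coeff}. Inserting
\eqref{eq:conditional} into \eqref{eq:injection} gives
\begin{equation*}
 \int_{s_0}^{s_1}|\nu|\,ds\le2+\frac{35n^2}{c(1-\gamma_0)}\le283n^3.
\end{equation*}
This contradiction shows that $\gamma>\gamma_0$ on $(t_0,t]$. Now
\eqref{eq:coeff} and \eqref{eq:conditional} at $s=t$ give
\eqref{eq:window}.

\textit{Global existence.}
Suppose $t_{\max}<\infty$, and take the constant polynomial
$p=y_m(t_{\max})$. By continuity, the hypotheses of (b) hold on
$[t_0,t_{\max}]$ for some $t_0<t_{\max}$. Thus \eqref{eq:window} shows
that every $x_i$ is bounded on $[0,t_{\max})$. In
\begin{equation*}
 \rho\dot\eta=-k_dT(\eta)+x_1-\dot y_m-\dot\rho\eta
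\end{equation*}
the last three terms are then bounded. Hence there is
$\bar\eta\in(|\eta(0)|,1)$ such that $|\eta|$ decreases wherever it
exceeds $\bar\eta$, and so $|\eta|\le\bar\eta$. It follows that $y_d$,
$\nu$, $\dot\theta$, and $\theta$ are bounded. If $\bar v>0$ bounds
$\pi\dot\theta$, then
$\min\{\tau_j(0),1/\bar v\}\le\tau_j\le\tau_j(0)+t_{\max}$. The solution
stays in a compact subset of its domain, contrary to maximality. This
proves (a), and (b) holds for every $t$.

\textit{Derivative estimation.}
Under the hypotheses of (c), let $H=1/\Omega\le t-t_0$. On $[t-H,t]$ the
ratio of any two values of $\rho$ is at most $e^{\ell H}<2$. Let $p$ be
the Taylor polynomial of $y$ at $t$ of degree $\lceil m\rceil-1$. On this
interval,
\begin{equation*}
 |y-p|\le LH^m\le\tfrac12(\kappa-\kappa_0)\rho(t)
 \le(\kappa-\kappa_0)\rho.
\end{equation*}
Thus $|y_m-p|\le\kappa\rho$, and \eqref{eq:window} on $[t-H,t]$, with
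$\bar\rho\le2\rho(t)$, gives \eqref{eq:performance}.
\end{proof}

\begin{remark}
The filter uses none of $L$, $m$, and $t_0$, so \eqref{eq:performance}
holds for all valid choices at once. In particular, the accuracy recovers
after a corner or a burst in the signal, whatever its size. For constant
$\rho$ and a polynomial signal of degree at most $n$, part (b) gives
$|z_i(t)|\le C_i\rho/t^i$. These errors tend to zero even under persistent
noise of amplitude $\kappa\rho$.
\end{remark}

\begin{corollary}\label{cor:scaling}
In the setting of Theorem~\ref{thm:diff}, let $y$ have smoothness
$(n+1,L)$ on $[0,t_f]$, and let $|w|\le\kappa_0\rho$ there, with
$\kappa_0<\kappa$.

(a) Let $\rho=(\varepsilon\psi)^{n+1}$, where $0<\varepsilon\le1$ and
$\psi$ is locally Lipschitz with $0<\psi\le1$ and
$|\dot\psi|\le\ell_\psi\psi$. For $\varepsilon\le t\le t_f$ and
$1\le i\le n$,
\begin{equation}\label{eq:scaling}
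\begin{gathered}
 |z_i(t)|\le2C_iK^i\,(\varepsilon\psi(t))^{n+1-i},\\
 K:=\max\Bigl\{1,\ 2(n+1)\ell_\psi,\
 \Bigl(\frac{2L}{\kappa-\kappa_0}\Bigr)^{\frac1{n+1}}\Bigr\}.
\end{gathered}
\end{equation}

(b) Let $|\dot\rho|\le\ell\rho$ and $y_d(0)=y_m(0)$. Choose
$0<t_*<\min_j\tau_j(0)$ with
$\sum_{i=1}^n|z_i(0)|t_*^i/i!\le(\kappa-\kappa_0)\rho(0)/2$. Then
\eqref{eq:performance} holds for all $t\in[0,t_f]$ with $m=n+1$,
$t_0=-t_*$, and $(\kappa+\kappa_0)/2$ in place of $\kappa_0$.
\end{corollary}
\begin{proof}
\textit{Envelope scaling.}
Apply \eqref{eq:performance} with $t_0=0$ and $\ell=(n+1)\ell_\psi$. Each
entry in the maximum is at most $K/(\varepsilon\psi(t))$.

\textit{Bound from the initial time.}
Extend the data to $[-t_*,0]$ by $\rho(s)=\rho(0)$ and
$y_m(s)=y_d(0)+\sum_ix_i(0)s^i/i!$. The solution extends to this interval
with $\nu=0$, $y_d=y_m$, $x_i=y_m^{(i)}$, constant $\theta$, and
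$\tau_j(s)=\tau_j(0)+s>0$. Extend $y$ by its Taylor polynomial of degree
$n$ at zero, which preserves its smoothness. The extended noise is
$w(0)+\sum_iz_i(0)s^i/i!$, of magnitude at most
$(\kappa+\kappa_0)\rho(0)/2$. Theorem~\ref{thm:diff} now applies with
initial time $-t_*$.
\end{proof}

\begin{remark}
If $2\varepsilon C_iK^i<1$, then \eqref{eq:scaling} gives $|z_i|<\psi$ for
$t\ge\varepsilon$, so the derivative error has its own prescribed funnel.
Checking this condition requires a bound on $L$. Without one, $\psi$ may
be replaced by $e^{-t}\psi$ in the design. Then $|z_i|<\psi$ holds after a
finite time for every $L$, provided that the noise decays with the
envelope.
\end{remark}

\begin{remark}
The constants \eqref{eq:constants} are large and have not been optimized.
For $n=1$ one has $A=-1$ and $D=1$, and the choice $c=1$, $M=32$ is
possible. With $E=(|\phi|-2)_+$, equation \eqref{eq:phi} gives
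\eqref{eq:excess} with $\lambda$ in place of $2\lambda$, hence
$|\zeta|\le4+4M\gamma$. For $\gamma_0=1/16$, the lower and upper bounds on
$\int_{s_0}^{s_1}|\nu|\,ds$ become $16$ and $14.8$.
Theorem~\ref{thm:diff} then holds with $C_1=192$.
\end{remark}

\section{Output-feedback tracking design}\label{sec:design}
Consider a plant of order $r\ge2$ with output $q\in\R^d$, input
$u\in\R^d$, and state $Q=\col(q,\dot q,\ldots,q^{(r-1)})$,
\begin{equation}\label{eq:plant}
 q^{(r)}=f(t,Q)+B(t,Q)u.
\end{equation}
Only $q+w$ is measured.

\begin{assumption}\label{ass:plant}
The unknown maps $f,B$ are continuous and locally Lipschitz in $Q$. For
each compact $\mathcal K\subset\R^{rd}$, they are bounded on
$[0,\infty)\times\mathcal K$, and there is $\mu>0$ with
$v^\top Bv\ge\mu\norm v^2$ on that set for all $v\in\R^d$.
\end{assumption}

\begin{assumption}\label{ass:reference}
The reference $\qref$ is $C^2$, and $\qref$, $\dot q_{\mathrm{ref}}$,
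$\ddot q_{\mathrm{ref}}$ are bounded. The controller has access to the
first two of these signals.
\end{assumption}

From here on, $\norm\cdot$ is the Euclidean or induced norm. The
Euler--Lagrange systems of \cite{gkesoulis2026} have the form
\eqref{eq:plant} with $r=2$ and $B$ equal to the inverse inertia matrix.

For $j=1,\ldots,r$, choose a gain $k_j>0$ and a diagonal matrix $P_j(t)$
of tracking envelopes. Its diagonal entries are $C^1$ and nonincreasing,
with positive limits and bounded derivatives. Let $V\ge0$ be $C^2$ on
$(-1,1)^d$, with $V$ and $\norm{\nabla V}$ tending to infinity at the
boundary. An example is $V(\xi)=\frac12\sum_l(\atanh\xi_l)^2$. Starting
from $\alpha_0=\qref$, define
\begin{equation}\label{eq:statefeedback}
\begin{aligned}
 \xi_j&=P_j^{-1}(q^{(j-1)}-\alpha_{j-1}),&
 g_j&=P_j^{-1}\nabla V(\xi_j),\\
 \alpha_1&=\dot q_{\mathrm{ref}}-k_1g_1,&
 \alpha_j&=-k_jg_j\quad(j\ge2).
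\end{aligned}
\end{equation}
The law $u^*(t,Q):=\alpha_r$ is defined when every $\xi_j$ lies in
$(-1,1)^d$. It is a recursive PPC law of the type in
\cite{bechlioulis2014}, and for $r=2$ it is the law used in
\cite{gkesoulis2026}.

Each measured coordinate is fed to a copy of
\eqref{eq:filter}--\eqref{eq:timers} with $n=r-1$ and
$\rho=(\varepsilon\psi)^r$, where $\psi$ is as in
Corollary~\ref{cor:scaling}. Let $\hat q_0$ collect the states $y_d$, let
$\hat q_i$ collect the states $x_i$, and put
$\hat Q=\col(\hat q_0,\ldots,\hat q_{r-1})$. The controller is
\begin{equation}\label{eq:controller}
 u(t)=\begin{cases}
 0,&t<\varepsilon,\\
 u^*(t,\hat Q(t)),&t\ge\varepsilon.
 \end{cases}
\end{equation}
Delaying the feedback is a standard way of keeping observer peaking out of
the plant. Here one parameter sets both the delay and the envelope.

\section{Closed-loop stability and choice of the envelope}
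\label{sec:analysis}
\begin{theorem}\label{thm:closedloop}
Let Assumptions~\ref{ass:plant} and~\ref{ass:reference} hold, let
$\xi_j(0)\in(-1,1)^d$ for all $j$, and fix $0\le\kappa_0<\kappa$. There
are $\bar\varepsilon,K_*>0$, depending on the plant, its initial state,
and the design data, with the following property. For every
$0<\varepsilon\le\bar\varepsilon$, every locally Lipschitz noise with
$\norm{w(t)}_\infty\le\kappa_0\rho(t)$, and all admissible initial states
of the differentiators, the closed loop has a unique global solution. The
signals $Q,\hat Q,u$ are bounded, and $\xi_j(t)\in(-1,1)^d$ for all $j$
and $t\ge0$. For $t\ge\varepsilon$ and $0\le i<r$,
\begin{equation}\label{eq:loopestimate}
 \|\hat q_i(t)-q^{(i)}(t)\|_\infty\le K_*(\varepsilon\psi(t))^{r-i}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{An invariant region.}
Consider \eqref{eq:plant} with $u=u^*(t,Q)+\tilde u$, where
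$\norm{\tilde u}\le1$ and all $\xi_j$ lie in the cube. Then
\begin{equation*}
 P_j\dot\xi_j=-k_jg_j+F_j\ \ (j<r),\quad
 P_r\dot\xi_r=-k_rBg_r+F_r,
\end{equation*}
where
\begin{equation*}
\begin{aligned}
 F_1&=P_2\xi_2-\dot P_1\xi_1,\\
 F_j&=P_{j+1}\xi_{j+1}-\dot\alpha_{j-1}-\dot P_j\xi_j\quad(1<j<r),\\
 F_r&=f+B\tilde u-\dot\alpha_{r-1}-\dot P_r\xi_r.
\end{aligned}
\end{equation*}
Levels $c_j>V(\xi_j(0))$ are chosen inductively, starting from the fact
that $F_1$ is bounded. Let $j<r$, and suppose $\norm{F_j}\le H_j$ whenever
$V(\xi_l)\le c_l$ for all $l<j$. Because $P_j$ is bounded, $c_j$ can be
taken so large that $k_j\norm{g_j}>H_j$ when $V(\xi_j)=c_j$. If also
$V(\xi_j)\le c_j$, then $\xi_j$ lies in a compact subset of the cube. This
bounds $\alpha_j$, $\dot\xi_j$, and $\dot\alpha_j$ uniformly in time, and
it bounds $F_{j+1}$ if $j+1<r$.

Once $c_1,\ldots,c_{r-1}$ are fixed, the identities
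$q^{(j-1)}=\alpha_{j-1}+P_j\xi_j$ confine $Q$ to a compact set.
Assumption~\ref{ass:plant} supplies $\mu$ and a bound $H_r$ on
$\norm{F_r}$. Choose $c_r$ so that $k_r\mu\norm{g_r}>H_r$ when
$V(\xi_r)=c_r$. Let $\mathcal S$ be the set of $(t,Q)$ with
$V(\xi_j)\le c_j$ for all $j$. On $\mathcal S$,
\begin{equation}\label{eq:inward}
 V(\xi_j)=c_j\ \Longrightarrow\
 \tfrac d{dt}V(\xi_j)=g_j^\top P_j\dot\xi_j<0.
\end{equation}

\textit{Margins and envelope.}
Put $L=\sup_{\mathcal S}[\norm f+\norm B(\norm{u^*}+1)]<\infty$. The law
$u^*$ is a continuous function of
$(Q,\qref,\dot q_{\mathrm{ref}},P_1,\ldots,P_r)$ on an open set. On
$\mathcal S$ these arguments stay in a compact subset of that set. Hence
there is $\vartheta>0$ such that, if $(t,Q)\in\mathcal S$ and
$\|\hat Q-Q\|_\infty\le\vartheta$, then $u^*(t,\hat Q)$ is defined and
\begin{equation}\label{eq:margin}
 \|u^*(t,\hat Q)-u^*(t,Q)\|\le1.
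\end{equation}
Choose $\delta>0$ such that the unforced plant solution exists on
$[0,\delta]$ and satisfies $V(\xi_j)<c_j$ there for all $j$. With $K$ from
\eqref{eq:scaling}, set
\begin{equation*}
 K_*=\max_{1\le i<r}2C_iK^i,\qquad
 \bar\varepsilon=\min\Bigl\{1,\delta,\frac\vartheta{2K_*}\Bigr\}.
\end{equation*}
Suppose $t\ge\varepsilon$ and $\|q^{(r)}\|\le L$ on $[0,t]$. Then
\eqref{eq:loopestimate} holds at $t$, by Corollary~\ref{cor:scaling} for
$i\ge1$ and by $\|\hat q_0-q\|_\infty<2\rho$ for $i=0$. In particular,
\begin{equation}\label{eq:half}
 \|\hat Q(t)-Q(t)\|_\infty\le K_*\varepsilon\le\vartheta/2.
\end{equation}

\textit{Continuation.}
On $[0,\varepsilon]$ the plant is unforced and stays in $\mathcal S$, so
$\|q^{(r)}\|\le L$. The differentiator solutions exist there by
Theorem~\ref{thm:diff}. At $t=\varepsilon$ the inequalities $V(\xi_j)<c_j$
and $\|\hat Q-Q\|_\infty<\vartheta$ therefore hold. From that time on the
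closed loop is locally Lipschitz in its state and has a unique maximal
solution on $[\varepsilon,t_{\max})$.

Suppose one of these inequalities becomes an equality for the first time.
Up to that time, \eqref{eq:margin} gives $\norm{\tilde u}\le1$ and hence
$\|q^{(r)}\|\le L$. Then \eqref{eq:half} and \eqref{eq:inward} exclude the
equality. All the inequalities thus hold on $[\varepsilon,t_{\max})$.

If $t_{\max}<\infty$, then $Q$ is Lipschitz and has a limit at $t_{\max}$,
and $q+w$ extends to a locally Lipschitz function on $[0,\infty)$. By
Theorem~\ref{thm:diff}(a), the differentiator states converge to points of
their domains. By \eqref{eq:half}, $u^*$ is defined at the limit of
$(t,\hat Q)$. The solution can then be continued, so $t_{\max}=\infty$.
The assertions follow from $(t,Q)\in\mathcal S$, $\|q^{(r)}\|\le L$, and
\eqref{eq:margin}.
\end{proof}

\begin{remark}
For $r=2$, the condition $\|P_2(0)^{-1}\alpha_1(0)\|_\infty<1$ of
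\cite[Thm.~2]{gkesoulis2026} is no longer needed, at the price of one jump
in the input. No saturation level has to be selected, in contrast to the
high-gain designs in \cite{chowdhury2019,dimanidis2020}. Like those
designs and the delay-based one in \cite{paul2026}, the result involves a
plant-dependent threshold. The input filter in \cite{schaa2026} avoids
such a threshold for a class of plants with a constant input matrix. The
timers are not claimed to be bounded, since they grow like $t$ while the
injection is inactive. The phase matters only modulo four.
\end{remark}

\section{Analytical illustrations}\label{sec:limits}
The differentiator is assessed here through worst-case inputs. No
simulations are reported.

\subsection{Limits of causal differentiation}
Part (a) of the next result is the classical indistinguishability bound,
whose sharp form for integer $m$ is given in \cite{seeber2026}. Part (b)
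explains why \eqref{eq:filter} separates $x_1$ from $\dot y_d$.

\begin{theorem}\label{thm:limits}
Let $N>0$.

(a) Let $1\le i<m$, $L\ge0$, and $t>0$. For every causal estimator of
$y^{(i)}(t)$, there are a signal with smoothness $(m,L)$ and a smooth
noise with $|w|\le N$ on $[0,t]$ for which the error is at least
\begin{equation}\label{eq:lower}
 N\max\bigl\{1/t,\ (L/(2N))^{1/m}\bigr\}^i.
\end{equation}

(b) Let $\mathcal Y$ be the set of smooth signals with bounded second
derivative. Suppose a causal rule assigns to each $y_m\in\mathcal Y$ a
$C^1$ function $y_d$ with $|y_d-y_m|\le W$, where $W$ is independent of
$y_m$. For every $t_1\ge0$ there is a single $y\in\mathcal Y$ for which
$\sup_{t\ge t_1}|\dot y_d-\dot y|$ is unbounded over the noises
$w\in\mathcal Y$ with $|w|\le N$.
\end{theorem}
\begin{proof}
\textit{Lower bound.}
If $y$ has smoothness $(m,L)$ and $|y|\le N$ on $[0,t]$, then the zero
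measurement is consistent with both $y$ and $-y$. One of them incurs an
error of at least $|y^{(i)}(t)|$. Apply this to $y(s)=N(s/t)^i$ and to a
sinusoid of amplitude $N$ and frequency $\omega=(L/(2N))^{1/m}$, with its
phase chosen so that $|y^{(i)}(t)|=N\omega^i$. The polynomial has
smoothness $(m,0)$, and the sinusoid has smoothness $(m,2N\omega^m)$.

\textit{Sensitivity of $\dot y_d$.}
Let $W_*$ be the supremum of $y_m(t)-y_d(t)$ over all $y_m\in\mathcal Y$
and $t\ge t_1$. It is finite. Choose a noise-free input $y$ and
$t_2\ge t_1$ with $y(t_2)-y_d(t_2)>W_*-N/2$. Let $w$ vanish up to $t_2$,
rise smoothly to $N$ during a time $\delta$, and then remain constant. By
causality, $y_d(t_2)$ is unchanged. Since $y+w\in\mathcal Y$, the
difference $y-y_d$ is at most $W_*-N$ at $t_2+\delta$. Hence
$\dot y_d-\dot y>N/(2\delta)$ at some intermediate time, and $\delta>0$ is
arbitrary.
\end{proof}

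\subsection{Differentiator comparison}
For a noise bound $N$, take the constant envelope $\rho=5N/\kappa$ and
$\kappa_0=\kappa/5$. Then \eqref{eq:performance} with $t_0=0$ reads
\begin{equation*}
 |z_i(t)|\le\frac{10C_i}\kappa\,
 N\max\bigl\{1/t,\ (L/(2N))^{1/m}\bigr\}^i.
\end{equation*}
This is $10C_i/\kappa$ times \eqref{eq:lower}, simultaneously for all
$t>0$, $L\ge0$, and $i<m\le n+1$. Ignorance of $L$ and $m$ therefore costs
only a constant factor, in the transient as well as in the steady state.
The exact differentiators in \cite{levant2003,seeber2026} make the
opposite trade. They need $L$ and $m$ but not $N$, and their error
vanishes without noise. The present filter needs $N$ and is not claimed
to be exact for $L>0$.

The filter of \cite{gkesoulis2026}, started at $y_d(0)=y_m(0)$, satisfies
the hypothesis of Theorem~\ref{thm:limits}(b) with $W=\rho_d(0)$. For
every gain, barrier, and envelope, there is thus a signal with bounded
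acceleration on which its worst-case error under noise of amplitude $N$ is
infinite.

Without noise, the guarantee \eqref{eq:source} is retained. Take $n=1$,
$m=2$, $\kappa_0=0$, $y_d(0)=y(0)$, and $\rho=\varepsilon\rho_d$ with
$\varepsilon\le1$. Since $\rho_d$ is nonincreasing, one may use
$\ell=\sup_{[t_0,t]}|\dot\rho_d|/\rho_d(t)$. If $S$ denotes the right-hand
side of \eqref{eq:source}, the three entries of $\rho(t)\Omega$ are at
most $\varepsilon S/2$, $2\varepsilon S$, and
$\sqrt{\varepsilon/(2\kappa)}\,S$. Thus
$|z_1|\le4C_1\sqrt{\varepsilon/\kappa}\,S$. The choice
$\varepsilon=\kappa/(4C_1)^2$, which does not depend on the signal, gives
both $|y_d-y|<\rho_d$ and $|z_1|\le S$.

\section{Conclusions}
A barrier filter with two alternating timers estimates derivatives up to
any chosen order without a bound on the signal derivatives. For locally
Lipschitz noise of known amplitude, its error has the optimal order for
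every H\"older exponent up to $n+1$. With a sufficiently narrow envelope
and correspondingly small noise, it preserves the tracking funnels of
fully actuated plants of any order. Smaller constants and a sampled-data
version with the same guarantees remain to be developed.

\end{document}
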